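# GLOBALLY CONVERGENT ENERGY GUIDANCE FOR KdV SOLITON GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative models for the Korteweg–de Vries equation can be steered by penalties on conserved quantities, but nothing guarantees that the output is a soliton. We show that one conserved quantity gives such a guarantee on the real line. It is the momentum $J$ of a profile in excess of that carried by its solitons. Its zero set $\mathcal S$ is the $L^2$-closure of the multi-soliton profiles. Our main result is the inequality $J(u)^{5/6}\le C\|u\|^{2/3}\|\nabla J(u)\|$, valid on all of $L^2(\mathbb R)$ with an absolute constant. Consequently, exact gradient steps of any fixed size in $(0,1)$ converge strongly to a point of $\mathcal S$ from every initial profile. The relative error after $k$ steps is $O(k^{-1/4})$, whatever the number, speeds and positions of the solitons. We deduce a Wasserstein bound for corrected Functional Flow Matching samples, and convergence to $\mathcal S$ for guided samplers with any bounded velocity field. We also show that the exponent $5/6$ cannot be lowered below $3/5$.

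## 1 INTRODUCTION

### 1.1 GUIDED GENERATIVE MODELS

Functional Flow Matching (FFM) produces random functions by integrating a learned velocity field on a Hilbert space (Kerrigan et al., 2024). Guidance modifies this field to favor samples of low energy (Feng et al., 2025). For physical constraints, Galadini et al. (2026) subtract the gradient of the energy during sampling, and optionally continue with pure descent at the end. They prove dissipation relative to the unguided flow, and point out that this does not give convergence to zero energy. For a nonconvex energy, descent may stop at a spurious critical point. In infinite dimensions it may have no limit.

### 1.2 GENERATIVE MODELS APPLIED TO SOLITONS

Our starting point is Anonymous (2026), where FFM is trained on multi-solitons of the Korteweg–de Vries equation (KdV) and guided by the drift of three invariants. That work finds that such guidance improves conservation without reliably improving accuracy. It also records three gaps in the theory. The penalty is not claimed to be differentiable on $L^2$. The exact reweighting identity says nothing about a penalty that vanishes on the data. Finally, guidance does not enforce its constraint exactly. We ask whether a conserved quantity can force a sample to become a multi-soliton.

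### 1.3 VARIATIONAL THEORY OF MULTI-SOLITONS

Multi-solitons saturate the Lieb–Thirring inequality with exponent $3/2$ (Zakharov & Faddeev, 1971; Gardner et al., 1974; Lieb & Thirring, 1976). For a fixed number of solitons with fixed speeds, orbital stability was studied by Maddocks & Sachs (1993), Alejo et al. (2013) and Killip & Vişan (2022). Frank et al. (2021b) identify the optimizers for a fixed number of eigenvalues and show, without a rate, that optimizing sequences approach them. Carlen et al. (2014) give a quantitative estimate for one eigenvalue. These results concern profiles that are already almost optimal.

The closest algorithm is the fixed-point method of Levitt (2014) for Lieb–Thirring constants, whose convergence is left open there. In one dimension and for exponents between $1/2$ and $3/2$, its iterates are observed to split into bumps that drift apart. Our iteration with step $1/2$ is that method at exponent $3/2$, with the normalization omitted.

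### 1.4 CONTRIBUTIONS

First, we prove a gradient inequality of Łojasiewicz type for the Lieb–Thirring deficit. It holds on the whole of $L^2(\mathbb R)$, with no assumption of smallness, smoothness or decay and no bound on the number of eigenvalues. Second, we deduce that guidance by this deficit converges from every profile, and we bound its effect on the law of a sampler. This also gives a quantitative stability estimate for the full Lieb–Thirring inequality at exponent $3/2$. Third, we show that the Polyak–Łojasiewicz inequality, the usual hypothesis for exponential convergence, fails for this energy.

## 2 METHOD

### 2.1 KORTEWEG–DE VRIES EQUATION

Let $\mathcal F=L^2(\mathbb R;\mathbb R)$, with norm $\|\cdot\|$. The equation

$$\partial_\tau u+\partial_x(\partial_{xx}u+u^2)=0 \tag{1}$$

is globally well posed in $\mathcal F$ (Bourgain, 1993). An $N$-soliton with speeds $c_j$ has momentum $\|u\|^2=6\sum_jc_j^{3/2}$. We write $\mathcal S$ for the closure in $\mathcal F$ of the set of all $N$-soliton profiles, $N\ge0$.

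### 2.2 THE RADIATION ENERGY

For $u\in\mathcal F$, let $-\kappa_1^2<-\kappa_2^2<\cdots$ be the negative eigenvalues of the Lax operator $-\partial_x^2-u/3$, with real normalized eigenfunctions $\psi_j$. There may be infinitely many. Each corresponds to a soliton of speed $4\kappa_j^2$. Our guidance energy is

$$J(u)=\|u\|^2-48\sum_j\kappa_j^3. \tag{2}$$

**Proposition 1 (Properties of the energy).** *The functional $J$ is conserved by (1), satisfies $0\le J(u)\le\|u\|^2$, and vanishes exactly on $\mathcal S$. It is of class $C^1$ on $\mathcal F$, with*

$$\nabla J(u)=2u-24\sum_j\kappa_j\psi_j^2,\qquad J(u+f)\le J(u)+\langle\nabla J(u),f\rangle+\|f\|^2. \tag{3}$$

Much of this is classical. A proof is included in Appendix A.

### 2.3 ENERGY-GUIDED GENERATION

**Theorem 1 (Global gradient inequality).** *There is an absolute constant $C$ such that*

$$J(u)^{5/6}\le C\,\|u\|^{2/3}\,\|\nabla J(u)\|\qquad\text{for every }u\in\mathcal F. \tag{4}$$

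The proof is in Appendix B and has three parts. We first write $J$ as a sum of two squares, one of which is the gradient. This uses a cumulative Gram matrix of the eigenfunctions, a device that Read & Schulz (2026) use for the Lieb–Thirring inequality with exponent one. We then extend the Miura transformation, known for nonnegative Schrödinger operators (Kappeler et al., 2005), to operators with bound states. These two constructions give two fluxes that would be monotone in $x$ if the gradient vanished, apart from one cubic error. Finally, we combine the fluxes into a Lyapunov function that absorbs this error, and bound it independently of the number of eigenvalues.

### 2.4 GUIDANCE STRATEGIES

Fix a step $h\in(0,1)$. Constants $C_h$ depend only on $h$. The results of this section are proved in Appendix C.

**Terminal guidance.** Starting from the output $g_0$ of any sampler, iterate

$$g_{k+1}=g_k-h\nabla J(g_k). \tag{5}$$

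For $h=1/2$, a step replaces the profile by $12\sum_j\kappa_j\psi_j^2$.

**Theorem 2 (Global convergence).** *For every $g_0\in\mathcal F$, the sequence (5) converges in $\mathcal F$ to a point $\mathcal Rg_0\in\mathcal S$. For $k\ge1$,*

$$J(g_k)\le C_h\|g_0\|^2k^{-3/2},\qquad \|g_k-\mathcal Rg_0\|\le C_h\|g_0\|\,k^{-1/4}.$$

*The map $\mathcal R:\mathcal F\to\mathcal S$ is continuous, fixes every point of $\mathcal S$, and satisfies*

$$\|\mathcal Rg-g\|\le C_h\|g\|^{2/3}J(g)^{1/6}. \tag{6}$$

**Corollary 1 (Distance bounds).** *Let $\mu,\nu$ be probability measures on $\mathcal F$ with finite second moments, and assume $\nu(\mathcal S)=1$. Then $\mathcal R_\#\nu=\nu$ and*

$$\mathcal W_2(\mathcal R_\#\mu,\nu)\le C_h\Big(\mathcal W_2(\mu,\nu)+\big(\mathbb E_\nu\|f\|^2\big)^{1/3}\,\mathcal W_2(\mu,\nu)^{1/3}\Big). \tag{7}$$

*Moreover, every solution of (1) with $u(0)=u_0\in\mathcal F$ satisfies, for all $\tau\in\mathbb R$,*

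$$J(u_0)^{1/2}\le\operatorname{dist}(u(\tau),\mathcal S)\le C\|u_0\|^{2/3}J(u_0)^{1/6}. \tag{8}$$

Estimate (7) transfers any Wasserstein guarantee for FFM, such as Theorem 5 of Anonymous (2026), to a sampler whose output lies in $\mathcal S$. By (8), one evaluation of $J$ certifies that a trajectory stays near $\mathcal S$ for all time.

**Guidance during sampling.** Given a velocity field $v_t$, the $n$-step Euler scheme with guidance weight $hn$ is

$$g_{k+1}=g_k+\tfrac1n\,v_{k/n}(g_k)-h\nabla J(g_k),\qquad 0\le k<n. \tag{9}$$

**Theorem 3 (Guided sampling).** *Suppose that $\|g_0\|\le A$ and $\|v_{k/n}(g_k)\|\le A$ for $0\le k<n$. Then*

$$J(g_n)\le C_hA^2n^{-6/5},\qquad\operatorname{dist}(g_n,\mathcal S)\le C_hA\,n^{-1/5}.$$

Neither regularity nor accuracy of the velocity field is required.

## 3 LOWER BOUND

**Theorem 4 (Restriction on the exponent).** *If $0<\theta<3/5$, there is no constant $C$ such that $J(u)^\theta\le C\|u\|^{2\theta-1}\|\nabla J(u)\|$ for all nonzero $u\in\mathcal F$.*

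The case $\theta=1/2$ is the Polyak–Łojasiewicz inequality. The counterexamples, given in Appendix D, are long cnoidal wave trains with a narrow spectral gap just above zero energy.

## 4 CONCLUSIONS

A single conserved quantity suffices to generate KdV solitons by guidance. It is differentiable on all of $L^2(\mathbb R)$, leaves exact solitons unchanged, and carries every other profile to the closure of the multi-solitons at a universal rate. The best exponent in (4) lies in $[3/5,5/6]$, and determining it remains open.

## 5 LIMITATIONS

The results concern the real line and exact evaluation of $\nabla J$. We do not analyze spatial discretization or report experiments. The limit $\mathcal Rg$ may contain infinitely many solitons, and its speeds may differ from those of $g$. The energy acts on profiles at a fixed physical time, so trajectories are obtained by evolving the corrected profile. Theorem 3 controls the distance to $\mathcal S$ but not the law of the output. Our distributional guarantee (7) is for terminal guidance.

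## REFERENCES

M. Á. Alejo, C. Muñoz, and L. Vega. The Gardner equation and the $L^2$-stability of the $N$-soliton solution of the Korteweg–de Vries equation. *Trans. Amer. Math. Soc.*, 365, 2013.

Anonymous. Energy-Guided Functional Flow Matching for Soliton Generation. arXiv:2612.17043, 2026.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

J. Bourgain. Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations II. *Geom. Funct. Anal.*, 3, 1993.

E. A. Carlen, R. L. Frank, and E. H. Lieb. Stability estimates for the lowest eigenvalue of a Schrödinger operator. *Geom. Funct. Anal.*, 24, 2014.

R. Feng, C. Yu, W. Deng, P. Hu, and T. Wu. On the Guidance of Flow Matching. In *ICML*, 2025.

R. L. Frank, D. Gontier, and M. Lewin. The periodic Lieb–Thirring inequality. In *Partial Differential Equations, Spectral Theory, and Mathematical Physics*. EMS Press, 2021a.

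R. L. Frank, D. Gontier, and M. Lewin. Optimizers for the finite-rank Lieb–Thirring inequality. arXiv:2109.05984, 2021b.

G. Galadini, A. Uncini, and D. Comminiello. Energy-Guided Transport for Projection-Free Physics-Informed Flow Matching. arXiv:2611.06711, 2026.

C. S. Gardner, J. M. Greene, M. D. Kruskal, and R. M. Miura. Korteweg–de Vries equation and generalizations VI. *Comm. Pure Appl. Math.*, 27, 1974.

F. Gesztesy and H. Holden. *Soliton Equations and Their Algebro-Geometric Solutions*, Vol. I. Cambridge University Press, 2003.

T. Kappeler, P. Perry, M. Shubin, and P. Topalov. The Miura map on the line. *Int. Math. Res. Not.*, 2005.

G. Kerrigan, G. Migliorini, and P. Smyth. Functional Flow Matching. In *AISTATS*, 2024.

R. Killip and M. Vişan. Orbital stability of KdV multisolitons in $H^{-1}$. *Comm. Math. Phys.*, 389, 2022.

A. Levitt. Best constants in Lieb–Thirring inequalities: a numerical investigation. *J. Spectr. Theory*, 4, 2014.

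E. H. Lieb and W. E. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*. Princeton University Press, 1976.

J. H. Maddocks and R. L. Sachs. On the stability of KdV multi-solitons. *Comm. Pure Appl. Math.*, 46, 1993.

L. Read and M. R. Schulz. The sharp one-dimensional Lieb–Thirring inequality for the sum of eigenvalues. arXiv:2609.10478, 2026.

U.-W. Schmincke. On Schrödinger's factorization method for Sturm–Liouville operators. *Proc. Roy. Soc. Edinburgh Sect. A*, 80, 1978.

V. E. Zakharov and L. D. Faddeev. Korteweg–de Vries equation: a completely integrable Hamiltonian system. *Funct. Anal. Appl.*, 5, 1971.

# APPENDIX

## A BACKGROUND

**Setting.** Put $V=-u/3$ and $H_V=-\partial_x^2+V$, and define

$$\delta(V)=\|V\|^2-\tfrac{16}3\sum_j\kappa_j^3=\tfrac19J(u),\qquad \rho=\sum_j\kappa_j\psi_j^2,\qquad r=V+4\rho.$$

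The dilation $V\mapsto t^2V(t\,\cdot)$ acts in the same way on $r$, and multiplies $\delta$ and $\|V\|^2$ by $t^3$.

We write $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $|\cdot|_p$ for the Schatten (quasi-)norm. Constants implied by $\lesssim$ never depend on $V$ or on the number of eigenfunctions.

### A.1 LOCAL BOUNDS

Let $W\in L^2$ be nonzero, with $W\ge|V|$. Define $\ell(x)>0$ and $\lambda(x)$ by

$$\ell(x)\int_{x-\ell(x)}^{x+\ell(x)}W=1,\qquad\lambda=1/\ell .$$

Inclusion of intervals shows that $\ell$ is $1$-Lipschitz, and Cauchy–Schwarz shows that $\lambda\to0$ at $\pm\infty$. Also $\lambda^2\le2\mathcal MW$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Hence

$$\int\lambda^4\lesssim\|W\|^2. \tag{10}$$

Let $\psi=(\psi_1,\dots,\psi_N)^T$ be a finite orthonormal family of eigenfunctions with eigenvalues $-\kappa_j^2$, and let $K=\operatorname{diag}(\kappa_j)$.

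**Lemma 1.** *For $\alpha\ge0$ and $|s-x|\le\ell(x)/2$,*

$$|K^\alpha\psi(s)|+\ell(x)|K^\alpha\psi'(s)|\lesssim_\alpha\lambda(x)^{\alpha+1/2}.$$

*Proof.* Translate and dilate so that $x=0$ and $\ell(0)=1$. Let $I$ be $[-1,1]$ or $[-\frac12,\frac12]$. Since $\int_I|V|\le1$, we have $\|f''\|_{L^1(I)}\le\|f\|_{L^\infty(I)}+\|H_Vf\|_{L^1(I)}$. Combining this with $\|f\|_{L^\infty(I)}\le\frac12\|f''\|_{L^1(I)}+C\|f\|_{L^2(I)}$ gives

$$\|f\|_{C^1(I)}\lesssim\|f\|_{L^2(I)}+\|H_Vf\|_{L^2(I)}. \tag{11}$$

Taking $f=\xi\cdot(1+K^2)^{-1}\psi$ with $|\xi|=1$ shows that $|(1+K^2)^{-1}\psi|\lesssim1$ on $[-1,1]$.

For a cutoff $\chi$ supported in $(-1,1)$,

$$\int |(\chi\psi_j)'|^2+(V+\kappa_j^2)\chi^2\psi_j^2=\int\chi'^2\psi_j^2 .$$

Since $\|\chi\psi_j\|_\infty^2\le\frac12\|(\chi\psi_j)'\|^2$, it follows that $\kappa_j\|\chi\psi_j\|\le\|\chi'\psi_j\|$. Nested cutoffs give $\|\psi_j\|_{L^2(-1/2,1/2)}\lesssim_k(1+\kappa_j)^{-k}\|\psi_j\|_{L^2(-1,1)}$ for every $k$. By (11),

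$$\sum_j\kappa_j^{2\alpha}\|\psi_j\|^2_{C^1[-1/2,1/2]}\lesssim_\alpha\int_{-1}^1|(1+K^2)^{-1}\psi|^2\lesssim1.\qquad\square$$

### A.2 THE GRAM MATRIX

For a finite family as above, set

$$a=K^{1/2}\psi,\qquad B(x)=\int\operatorname{sgn}(x-s)\,a(s)a(s)^T\,ds,$$

$$e=a'+Ba,\qquad Z=B^2+2aa^T-K^2 .$$

In this subsection $\rho=|a|^2$ and $r=V+4\rho$ refer to this family. We have $-K\le B\le K$ and $B(\pm\infty)=\pm K$. The equation $a''=(V+K^2)a$ gives

$$a'=e-Ba,\quad B'=2aa^T,\quad e'=Be-Za+ra,\quad Z'=2(ea^T+ae^T), \tag{12}$$

$$[K^2,B]=2(a'a^T-aa'^T),\qquad[Z,B]=2(ae^T-ea^T). \tag{13}$$

In the first identity of (13), both sides have the same derivative and vanish at $-\infty$. The second follows from the first.

Since $2a'\cdot Ba=(a\cdot Ba)'-2|a|^4$ and $6|Ba|^2=(\operatorname{tr}B^3)'$,

$$\|e\|^2=\int\big(|a'|^2-2|a|^4\big)+\tfrac16\big[\operatorname{tr}B^3\big]_{-\infty}^{\infty}. \tag{14}$$

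Substituting $\int|a'|^2=-\int V\rho-\operatorname{tr}K^3$ yields

$$\|V\|^2-\tfrac{16}3\operatorname{tr}K^3=\|r\|^2+8\|e\|^2. \tag{15}$$

### A.3 PROOF OF PROPOSITION 1

**Differentiability and conservation.** Identity (15) gives $0\le\delta\le\|V\|^2$, and Lemma 1 gives $\rho\lesssim\mathcal MV$. Apply Jensen's inequality for $t\mapsto t_-^{3/2}$ to $H_{V+f}$ in the states $\psi_j$, and then bound this function below by its tangent lines. This gives

$$\sum_j\kappa_j(V+f)^3\ge\sum_j\kappa_j(V)^3-\tfrac32\langle\rho,f\rangle .$$

Equivalently, $\delta(V+f)\le\delta(V)+2\langle r,f\rangle+\|f\|^2$. Exchanging $V$ and $V+f$ shows that $\delta$ is $C^1$, with gradient $2r$, provided $V\mapsto\rho$ is continuous on $L^2$.

To check this, let $V_n\to V$ and take $E$ large. Then $(H_{V_n}+E)^{-1}\to(H_V+E)^{-1}$ in norm from $L^2$ to $H^2$. If $k_x$ represents the functional $f\mapsto((H_V+E)^{-1}f)(x)$, then

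$$\rho(x)=\big\langle k_x,(H_V+E)^2(H_V)_-^{1/2}k_x\big\rangle .$$

Thus $\rho_n\to\rho$ pointwise. The majorants $\mathcal MV_n$ converge in $L^2$, so $\rho_n\to\rho$ in $L^2$. This proves (3). Schwartz solutions of (1) conserve the momentum and the eigenvalues, and conservation of $J$ extends to $\mathcal F$ by continuity.

**The zero set.** We use Theorem 5 of Frank et al. (2021b): a nonzero $Q\le0$ in $L^2$ satisfies $\|Q\|^2=\frac{16}3\sum_{j\le n}\kappa_j(Q)^3$ exactly when it is a multi-soliton potential with at most $n$ solitons. Together with continuity, it gives $J=0$ on $\mathcal S$.

Conversely, let $\delta(V)=0$. By (15), $V=-4\rho\le0$, so the cited theorem settles the case of finitely many eigenvalues. Otherwise, let a superscript $n$ refer to the first $n$ eigenfunctions. By (15), $\|e^n\|\to0$. By (12), each fixed entry of $Z^n(x)$ then tends to zero. For $k>n$, the matrix $Z^n$ is at most the upper left $n\times n$ block of $Z^k$. Hence $Z^n\le0$.

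Solve $\hat a'=-\hat B\hat a$, $\hat B'=2\hat a\hat a^T$ with data $(a^n(0),B^n(0))$. The matrix $\hat B^2+2\hat a\hat a^T$ is constant and at most $K^2$. The solution is therefore global, and $|\hat a|$, $|\hat B|$, $|a^n|$ and $|B^n|$ are at most $\kappa_1$. Grönwall's inequality gives $\hat a-a^n\to0$ locally uniformly. Thus $Q_n=-4|\hat a|^2$ tends to $V$ in $L^2_{\rm loc}$.

The monotone matrix $\hat B$ has limits $M\pm\Gamma$ at $\pm\infty$, where $\Gamma=\int\hat a\hat a^T$. Put

$$\vartheta=\tfrac16\big[\operatorname{tr}\hat B^3\big]_{-\infty}^\infty=\tfrac13\operatorname{tr}\Gamma^3+\operatorname{tr}M^2\Gamma .$$

Then $\frac13\operatorname{tr}\Gamma^3\le\vartheta\le\frac13\operatorname{tr}K^3$. The computation (14) gives $\int|\hat a'|^2=\int|\hat a|^4=\vartheta$. So $\|Q_n\|^2=16\vartheta\le\|V\|^2$, and $Q_n\to V$ in $L^2$.

Finally, diagonalize $\Gamma$ and write the nonzero components of $\hat a$ as $\sqrt{\gamma_j}\,\varphi_j$, with $\varphi_j$ orthonormal. The min–max principle and $\frac23t_-^{3/2}\ge-\gamma t-\gamma^3/3$ give

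$$\tfrac23\sum_{j\le n}\kappa_j(Q_n)^3\ge-\sum_j\gamma_j\langle\varphi_j,H_{Q_n}\varphi_j\rangle-\tfrac13\operatorname{tr}\Gamma^3\ge2\vartheta=\tfrac18\|Q_n\|^2 .$$

By (15), equality holds. Hence $Q_n$ is zero or a multi-soliton potential, and $u\in\mathcal S$. $\square$

## B THE GRADIENT INEQUALITY

We must prove $\delta^{5/6}\lesssim\|V\|^{2/3}\|r\|$. By continuity and dilation, we may assume $V\in C_c^\infty$ and $\|V\|=1$. If there is no negative eigenvalue, then $r=V$ and $\delta=1$, and we are done. Otherwise, let $\psi$ consist of all $N$ bound states. By (15),

$$\delta=\|r\|^2+8\|e\|^2\le1. \tag{16}$$

The functions $\psi_j$ are linearly independent on every interval, because their eigenvalues are distinct.

### B.1 PRELIMINARY RESULTS

**Lemma 2 (Miura transformation with bound states).** *There are a scalar $w$, a vector $b$ and a symmetric matrix $\tilde B$, smooth on $\mathbb R$, such that*

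$$w'=V-w^2+4a\cdot b,\qquad b'=-wb-\tilde Ba,\qquad\tilde B'=2bb^T, \tag{17}$$

$$a'=wa-Bb,\qquad B\tilde B+2ab^T=K^2. \tag{18}$$

*At $\pm\infty$ we have $w\to0$ and $\tilde B\to\pm K$, and $b$ decays exponentially.*

*Proof.* **Solution near $+\infty$.** To the right of the support of $V$, consider

$$w=\int_x^\infty(w^2-4a\cdot b),\qquad b=\int_x^\infty(wb+\tilde Ba),\qquad\tilde B=K-2\int_x^\infty bb^T .$$

On a sufficiently distant half-line, this is a contraction on a ball $|w|+|b|\le Ce^{-\kappa_Nx}$. Extend its solution to a maximal interval $(x_*,\infty)$.

The defects $C_1=a'-wa+Bb$ and $C_2=B\tilde B+2ab^T-K^2$ satisfy

$$C_1'=-wC_1-C_2a,\qquad C_2'=2C_1b^T .$$

They tend to zero at $+\infty$, where the coefficients are integrable. So they vanish identically, which is (18).

**Absence of blow-up.** Define a quadratic form on $\mathbb R\times\mathbb R^N$ by

$$q_x(f,\zeta)=-wf^2+2\sqrt2\,f\,b\cdot\zeta+\zeta\cdot\tilde B\zeta .$$

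Along any path with $\zeta'=\sqrt2fa$, equations (17) give

$$\frac d{dx}q_x(f,\zeta)=\big(f'-wf+\sqrt2\,b\cdot\zeta\big)^2-f'^2-Vf^2 .$$

Therefore $q_x(\xi)$ is the minimum of the cost

$$\int_x^\infty(f'^2+Vf^2)+\zeta(\infty)\cdot K\zeta(\infty)$$

over paths starting from $\xi$ at $x$, with $f$ bounded and $f'\in L^2$. The minimum is attained by solving $f'=wf-\sqrt2\,b\cdot\zeta$.

Suppose that $x_*$ is finite, and let $x\downarrow x_*$. Taking $f$ constant shows that $q_x$ stays bounded above.

For the lower bound, use the linear independence of the $a_j$ on $[x_*-2,x_*-1]$. It provides a path from $(0,0)$ at $x_*-2$ to $\xi$ at $x$ with $\int(f'^2+Vf^2)\le C_V|\xi|^2$, uniformly as $x\downarrow x_*$. Extend it by zero to the left and by the minimizer to the right. Its total cost is

$$\int_{\mathbb R}(f'^2+Vf^2)+2\sum_j\kappa_j^2\langle\psi_j,f\rangle^2 .$$

Because $\psi$ contains every bound state, this is the quadratic form of the absolute value of $H_V$. It is nonnegative on $H^1$, and hence on our path, by cutting off at infinity. Thus $q_x(\xi)\ge-C_V|\xi|^2$. So $(w,b,\tilde B)$ stays bounded, which contradicts maximality.

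**Behavior at $-\infty$.** Since $B\to-K$, we have $b=B^{-1}(wa-a')$ there, and so $w'=-w^2+o(1)(1+|w|)$. Fix $\eta>0$. Far to the left, $|w|\ge\eta$ implies $w'\le-w^2/2$. As $x$ decreases, a value $w\ge\eta$ would blow up, while a value $w\le-\eta$ rises above $-\eta$ and stays there. Hence $w\to0$. The remaining claims follow from (18). $\square$

Define

$$y=a-b,\qquad Y=B-\tilde B,\qquad\Phi=w+\operatorname{tr}Y,$$

$$m=w^2+2|y|^2,\qquad D=|Be|^2+2(a\cdot e)^2 .$$

Equations (17) and (18) become

$$w'=r-w^2-4a\cdot y,\quad y'=e+wa-wy-Ya,\quad Y'=2(ay^T+ya^T-yy^T), \tag{19}$$

together with $e=wa+By$. Take the trace of $Y'$, and apply Cauchy–Schwarz to $|e|^2=w\,a\cdot e+y\cdot Be$. We obtain

$$\Phi'=r-m,\qquad 2|e|^4\le mD. \tag{20}$$

The first identity is a local form of the inequality $\int V+4\sum_j\kappa_j\ge0$ of Schmincke (1978).

**The partner potential.** Put $\tilde V=V-2w'$. By (17) and (18), $b''=(\tilde V+K^2)b$ and $\int bb^T=K$. So $\tilde\psi=K^{-1/2}b$ is an orthonormal family of eigenfunctions for $\tilde V$, and $\tilde B$ is its matrix from Section A.2. Define $\tilde r$, $\tilde e$ and $\tilde Z$ accordingly. Substitution gives

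$$r+\tilde r=2m,\quad e+\tilde e=wy+Yy,\quad Z=BY+2ay^T,\quad Z+\tilde Z=Y^2+2yy^T. \tag{21}$$

**Lemma 3.** *We have $\|m\|^2+\|\tilde r\|^2+\|\tilde e\|^2\lesssim\delta$ and $\|\tilde V\|\lesssim1$.*

*Proof.* In $\mathbb R\oplus\mathbb R^N$, let $o=(1,0)$, identify $a$ with $(0,a)$, and put

$$\Xi=\begin{pmatrix}w&\sqrt2\,y^T\\ \sqrt2\,y&Y\end{pmatrix},\qquad\Omega=\sqrt2\,(ao^T-oa^T),\qquad f=(r,\sqrt8\,e).$$

Then (19) reads

$$\Xi'=[\Omega,\Xi]-\Xi oo^T\Xi+\tfrac12(of^T+fo^T).$$

Hence $\frac13(\operatorname{tr}\Xi^3)'=f\cdot\Xi^2o-|\Xi^2o|^2$. Since $\Xi$ vanishes at $\pm\infty$, integration gives $\|\Xi^2o\|^2\le\|f\|^2=\delta$. Now $\Xi^2o=(m,\sqrt2(wy+Yy))$, so the first claim follows from (21). The second follows from $\tilde V=\tilde r-4|b|^2$, $|b|^2\le2\rho+m$ and $4\rho=r-V$. $\square$

From now on, $\ell$ and $\lambda$ are defined with $W=|V|+|\tilde V|$. Lemma 1 then applies to both families, and $\int\lambda^4\lesssim1$.

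We will use the following inequality for symmetric $M$, and its analogue for $\tilde Z$:

$$\operatorname{tr}M^2Z\le2|Ma|^2+\tfrac12\big|[M,B]\big|_2^2. \tag{22}$$

It follows from $K\pm B\ge0$ and the identity

$$\operatorname{tr}M^2(K^2-B^2)=\operatorname{tr}M(K-B)M(K+B)+\tfrac12\big|[M,K]\big|_2^2-\tfrac12\big|[M,B]\big|_2^2 .$$

The next lemma controls traces by operator norms with no loss in $N$.

**Lemma 4 (Dimension-free trace bounds).** *Let $\sigma=|Z_+|+|\tilde Z_+|$, where the subscript denotes the positive part. At every point,*

$$|e|+|Ba|+|Z|+|\tilde Z|+\ell|Be|\lesssim\lambda^2, \tag{23}$$

$$(\operatorname{tr}Y)^2+(\operatorname{tr}Z^2)^{1/2}+|\operatorname{tr}BZ^2|^{2/5}\lesssim\lambda\sigma^{1/2}. \tag{24}$$

*Proof.* Both estimates are invariant under dilation, so assume $\lambda(x)=1$ at the point considered. Put $S=K^{-1/2}BK^{-1/2}$ and $\tilde S=K^{-1/2}\tilde BK^{-1/2}$. Since $(1-S)/2=\int_x^\infty\psi\psi^T$ and $(1+S)/2=\int_{-\infty}^x\psi\psi^T$, linear independence gives $|S|<1$. Likewise $|\tilde S|<1$.

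**Large eigenvalues.** Call a vector or matrix $X$ *localized* if $|K^\alpha X|\lesssim_\alpha1$ for all $\alpha\ge0$. By Lemma 1, $a$, $a'$ and $b$ are localized. By (13) and Lemma 1, the commutators of $K^{2k}$ with $S$, $B$ and $\tilde B$ have Hilbert–Schmidt norm $O_k(1)$. Left multiplication by $S$, and hence by $B$, therefore preserves localization.

Now apply (22) with $M=K^{2k}$, and use $Y^2\le Z+\tilde Z$. This shows that $Y$ is localized. So are $Ba$, $e$, $Be$, $Z=BY+2ay^T$, $B^2Y$ and $B^2Z$. The bound on $\tilde Z$ follows from (21). This proves (23).

**A multiplier estimate.** Let $T,\tilde T$ be symmetric, with eigenvalues $t_i,\tilde t_j$. Let $\varphi$ be bounded and holomorphic on $|\operatorname{Im}z|\le1$. Write $\varphi[\xi,\tilde\xi]$ for the matrix with entries $\varphi(t_i-\tilde t_j)\xi_i\tilde\xi_j$ in the two eigenbases. For $0<p\le1$,

$$\big|\varphi[\xi,\tilde\xi]\big|_p^p\lesssim_{p,\varphi}|\tilde\xi|^p\sum_{k\in\mathbb Z}\big|\mathbf 1_{I_k}(T)\xi\big|^p,\qquad I_k=[k-\tfrac12,k+\tfrac12). \tag{25}$$

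Indeed, for $t_i\in I_k$, expand $\varphi(t_i-\tilde t_j)$ in powers of $t_i-k$. The term of order $l$ has rank at most one. By Cauchy's estimate, its norm is at most $C2^{-l}|\mathbf 1_{I_k}(T)\xi||\tilde\xi|$. Since $|\cdot|_p^p$ is subadditive, (25) follows.

**Singular values.** Take $T=\operatorname{artanh}S$ and $\tilde T=\operatorname{artanh}\tilde S$. By (18), $K-SK\tilde S=2\psi\tilde\psi^T$. Solving this entrywise in the two eigenbases gives

$$X:=SK-K\tilde S=2\tanh[\psi,\tilde\psi].$$

Let $\xi$ be a unit vector in the spectral subspace $T>t$, with $t\ge0$, and put $f=\xi\cdot\psi$. Then $\int_x^\infty f^2\le e^{-2t}$, while $|f'|\lesssim1$ on $[x,x+\frac12]$ by Lemma 1. Averaging over an interval of length $\frac12e^{-2t/3}$ gives $|f(x)|\lesssim e^{-2t/3}$. The same holds for $T<-t$. Thus $|\mathbf 1_{I_k}(T)\psi|\lesssim e^{-2|k|/3}$, and (25) yields $|X|_p\lesssim_p1$ for every $p>0$.

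We have $X+X^T=K(S-\tilde S)+(S-\tilde S)K$ and $Y=K^{1/2}(S-\tilde S)K^{1/2}$. In the original basis, therefore,

$$Y_{ij}=\frac{(X+X^T)_{ij}}{2\cosh\frac12(\log\kappa_i-\log\kappa_j)} .$$

For $L\ge1$, let $P=\mathbf 1_{[e^{-2L},e^L]}(K)$. Apply (25), with both matrices equal to $\log K$, to each term of the spectral decomposition of $X+X^T$, compressed by $P$. Only $O(L)$ intervals contribute, so $|PYP|_p^p\lesssim_pL$.

Next, $|Y-PYP|\lesssim e^{-L/2}$. Indeed, removing the indices with $\kappa_j>e^L$ costs $O(e^{-L})$, by localization. Removing those with $\kappa_j<e^{-2L}$ then costs $O(e^{L/2}e^{-L})$, because $|S-\tilde S|\le2$.

The $n$-th singular value of $Y$ is thus $O_p\big((L/n)^{1/p}+e^{-L/2}\big)$. Taking $L=\sqrt n$ and $p$ arbitrarily small shows that $|Y|_p\lesssim_p1$ for every $p>0$. Since $|BY|_{2p}^2\le|Y|_p|B^2Y|$, the same holds for $Z=BY+2ay^T$.

**Conclusion.** These bounds give $|\operatorname{tr}Y|\lesssim|Y|^{1/2}$ and $\operatorname{tr}Z^2\lesssim|Z|$. Suppose $Z\xi=z\xi$ with $|\xi|=1$ and $z\ne0$. Since $B^2Z$ is bounded, $|\xi\cdot B\xi|\le|B^2\xi|^{1/2}\lesssim|z|^{-1/2}$. Summing over the eigenvalues,

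$$|\operatorname{tr}BZ^2|\lesssim\sum|z|^{3/2}\lesssim|Z|^{5/4}.$$

Finally, (21) gives $0\le Y^2\le Z+\tilde Z$, so $|Y|^2\le\sigma$ and $|Z|\le\sigma$. This proves (24). $\square$

**Lemma 5 (The second flux).** *Let $G=\operatorname{tr}Z^2+4|e|^2$. There is a locally Lipschitz function $F$, vanishing at $\pm\infty$, such that almost everywhere*

$$F'\ge\tfrac12D-C\big(\lambda^2r^2+|e|^2\sqrt G\big),\qquad|G'|\lesssim|e|\big(\sqrt D+\lambda|r|\big). \tag{26}$$

*Moreover,*

$$\big\|\,\Phi^2+|F|^{2/5}+\sqrt G\,\big\|\lesssim\delta^{1/6}. \tag{27}$$

*Proof.* **Identities.** By (13), $e\cdot[Z,B]a=2(a\cdot e)^2-2\rho|e|^2$. Using this and (12), we compute

$$\begin{aligned}
\tfrac12(e\cdot Be)'&=|Be|^2+(a\cdot e)^2-e\cdot BZa+r\,e\cdot Ba,\\
\tfrac18(\operatorname{tr}BZ^2)'&=\tfrac14|Za|^2+e\cdot BZa+(a\cdot e)^2-\rho|e|^2,\\
(e\cdot Za)'&=4\rho|e|^2-|Za|^2+e\cdot Ze+r\,a\cdot Za.
\end{aligned}\tag{28}$$

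With $\Pi=|e|^2-2e\cdot Ba+a\cdot Za$, equations (12) also give

$$\Pi'=r\rho',\qquad(a\cdot e)'=2|e|^2-2e\cdot Ba+r\rho-\Pi,\qquad G'=8e\cdot Be+8r\,a\cdot e. \tag{29}$$

Lemma 1 gives $|a|\lesssim\lambda$ and $|\rho'|\lesssim\lambda^3$. The bound on $G'$ follows.

**Monotonicity.** Set $F_0=\frac12e\cdot Be+\frac18\operatorname{tr}BZ^2+\frac14e\cdot Za$. By (28),

$$F_0'=D+\tfrac14e\cdot Ze+r\Big(\tfrac32e\cdot Ba+\tfrac14\Pi-\tfrac14|e|^2\Big).$$

We have $|e\cdot Ba|\lesssim\lambda\sqrt D$, $|a\cdot e|\le\sqrt D$ and $|\ell'|\le1$. Hence (29) and Young's inequality give

$$-(\ell^2\Pi\,a\cdot e)'\ge\tfrac12\ell^2\Pi^2-C\big(D+\lambda^2r^2+\ell^2|e|^4\big).$$

Define $F=F_0-\eta\,\ell^2\Pi\,a\cdot e$, with $\eta>0$ a small absolute constant. The term $r\Pi$ in $F_0'$ is absorbed by $\frac\eta2\ell^2\Pi^2$, at the cost of a multiple of $\lambda^2r^2$. We get

$$F'\ge\tfrac12D-C\big(\lambda^2r^2+\ell^2|e|^4+|Z||e|^2\big).$$

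By (23), $\ell^2|e|^4\lesssim|e|^3\le|e|^2\sqrt G$. This proves (26).

**Smallness.** Multiply the last identity of (28) by $\ell^2$ and integrate by parts. There are no boundary terms, since $a$ decays exponentially. Using (23) and (16), we find $\|\ell Za\|^2\lesssim\delta+\delta^{1/2}\|\ell Za\|$. Thus $\|\ell Za\|^2\lesssim\delta$.

Now take $M=Z_+$ in (22). In an eigenbasis of $Z$, the entries of $[Z_+,B]$ are no larger in modulus than those of $[Z,B]$. By (13),

$$|Z_+|^3\le\operatorname{tr}Z_+^3\lesssim|Za|^2+\lambda^2|e|^2 .$$

The same argument applies to $\tilde Z$, by Lemma 3. Hence $\int\ell^2\sigma^3\lesssim\delta$.

By (23), every term of $F$ other than $\frac18\operatorname{tr}BZ^2$ is $O(\lambda^3|e|)$. So $F$ vanishes at infinity, and (24) gives

$$\Phi^2+|F|^{2/5}+\sqrt G\lesssim m+|e|+\lambda^{6/5}|e|^{2/5}+\lambda\sigma^{1/2}.$$

By Hölder's inequality and $\int\lambda^4\lesssim1$, the four terms have $L^2$ norms at most of order $\delta^{1/2}$, $\delta^{1/2}$, $\delta^{1/5}$ and $\delta^{1/6}$. Since $\delta\le1$, (27) follows. $\square$

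### B.2 MAIN RESULT

*Proof of Theorem 1.* **The Lyapunov function.** For $s,t\in\mathbb R$ and $\gamma>0$, define

$$R=(s^{10}+t^2+\gamma^{5/2})^{1/10},\qquad\mathcal L=sR^2+\frac t{R^2}.$$

Write $\hat s=s/R$ and $\hat t=t/R^5$, both in $[-1,1]$. Then

$$\partial_s\mathcal L=R^2\big(1+2\hat s^{10}-2\hat t\hat s^9\big),\quad\partial_t\mathcal L=\frac{1+\frac25(\hat s-\hat t)\hat t}{R^2},\quad\partial_\gamma\mathcal L=\frac{(\hat s-\hat t)\gamma^{3/2}}{2R^7}.$$

Since $2|\hat t\hat s^9|\le\frac12+2\hat s^{10}$ and $\gamma\le R^4$,

$$\tfrac12R^2\le\partial_s\mathcal L\le5R^2,\qquad\frac1{5R^2}\le\partial_t\mathcal L\le\frac2{R^2},\qquad|\partial_\gamma\mathcal L|\le\frac1R. \tag{30}$$

Let $0<\varepsilon\le1$, and let $\alpha,\beta\ge1$ be constants to be chosen. Evaluate $\mathcal L$ and $R$ at

$$s=-\alpha\Phi(x),\qquad t=\beta F(x),\qquad\gamma=G(x)+\varepsilon^2\lambda(x)^4 .$$

The resulting function $\mathcal L(x)$ is locally Lipschitz and tends to zero at $\pm\infty$. Also $R^2\ge\max(\sqrt G,\varepsilon\lambda^2)$.

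**Differential inequality.** By (26) and $|(\lambda^4)'|\le4\lambda^5$,

$$\frac{|\gamma'|}R\lesssim\frac D{R^2}+|e|^2+\frac{r^2}\varepsilon+\varepsilon^{3/2}\lambda^4 .$$

Combining this with (20), (26) and (30) gives

$$\mathcal L'\ge\frac\alpha2R^2m+\Big(\frac\beta{10}-C\Big)\frac D{R^2}-C\beta\Big(|e|^2+\frac{r^2}\varepsilon\Big)-C\varepsilon^{3/2}\lambda^4-5\alpha R^2|r|,$$

with $C$ independent of $\alpha$, $\beta$ and $\varepsilon$. Fix $\beta=10(C+1)$. By (20), the first two terms then sum to at least

$$\sqrt{2\alpha mD}\ge2\sqrt\alpha\,|e|^2 .$$

Fix $\alpha$ with $2\sqrt\alpha\ge C\beta+1$. Both constants are absolute.

**Integration.** Integrating over $\mathbb R$ gives

$$\|e\|^2\lesssim\varepsilon^{-1}\|r\|^2+\varepsilon^{3/2}+\|R^2\|\,\|r\| .$$

By (27), $\|R^2\|\lesssim\varepsilon+\delta^{1/6}$. With (16), we obtain

$$\delta\lesssim\varepsilon^{-1}\|r\|^2+\varepsilon^{3/2}+(\varepsilon+\delta^{1/6})\|r\| .$$

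If $r=0$, let $\varepsilon\to0$. Otherwise take $\varepsilon=\|r\|^{4/5}\le1$, which gives $\delta\lesssim\|r\|^{6/5}+\delta^{1/6}\|r\|$. Young's inequality yields $\delta\lesssim\|r\|^{6/5}$, as required. $\square$

## C DISTANCE BOUNDS FOR GUIDED SAMPLERS

The passage from a gradient inequality to convergence follows Łojasiewicz's finite-length principle; see Attouch & Bolte (2009) for discrete versions. Here we must also control the factor $\|u\|^{2/3}$ in (4).

*Proof of Theorems 2 and 3.* After a dilation, both schemes take the form

$$g_{k+1}=g_k+d_k-h\nabla J(g_k),\qquad\|g_0\|\le1,\qquad\|d_k\|\le1/n,\qquad0\le k<n,$$

with $n=\infty$ for (5). Constants may now depend on $h$. Write $J_k=J(g_k)$. By (3) and Young's inequality,

$$J_{k+1}\le J_k-c\|\nabla J(g_k)\|^2+Cn^{-2}. \tag{31}$$

**Decay of the energy.** Let $\Lambda\ge2$, and suppose that $\|g_k\|\le\Lambda$ for $k<k_1$, where $k_1\le n$ is finite. For these $k$, Theorem 1 gives $\|\nabla J(g_k)\|^2\gtrsim\Lambda^{-4/3}J_k^{5/3}$.

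Put $J_*=C_*\Lambda^{4/5}n^{-6/5}$, with $C_*$ large. While $J_k>J_*$, (31) gives $J_{k+1}\le J_k-c'\Lambda^{-4/3}J_k^{5/3}$. So $J_k^{-2/3}$ increases by at least $\frac23c'\Lambda^{-4/3}$ at each step. Once $J_k\le J_*$, the sequence stays below $J_*+Cn^{-2}$. Hence, for $1\le k\le k_1$,

$$J_k\lesssim\min\big(J_0+n^{-1},\ \Lambda^2k^{-3/2}+\Lambda^{4/5}n^{-6/5}\big). \tag{32}$$

**Length of the path.** By (31) and Cauchy–Schwarz,

$$\sum_{k\le i<\min(2k,k_1)}\|\nabla J(g_i)\|\lesssim k^{1/2}\big(J_k+kn^{-2}\big)^{1/2}. \tag{33}$$

For every $z\ge0$,

$$\sum_{k=1,2,4,\dots}k^{1/2}\min\big(z^{1/2},\Lambda k^{-3/4}\big)\lesssim\Lambda^{2/3}z^{1/6}. \tag{34}$$

Also $\|\nabla J(g_0)\|\le2J_0^{1/2}\le2$, by (3) and $J\ge0$. Summing (33) over dyadic $k$ therefore bounds the length of the path up to time $k_1$ by $C(\Lambda^{2/3}+\Lambda^{2/5}+1)$. Choose $\Lambda$, depending only on $h$, so that this is at most $\Lambda-1$. Then $\|g_{k_1}\|\le\Lambda$. By induction, (32) and (33) hold along the whole sequence.

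**Terminal guidance.** Let $n=\infty$. Then (32) gives $J_k\lesssim k^{-3/2}$, and (33) bounds the remaining length after step $k$ by $Ck^{-1/4}$. So the sequence converges, and its limit lies in $\mathcal S$ by Proposition 1. By (34), the total length is $O(J_0^{1/6})$, which is (6) after undoing the dilation. The iterates depend continuously on $g_0$ and converge uniformly on bounded sets, so $\mathcal R$ is continuous. It fixes $\mathcal S$ because $\nabla J=0$ there.

**Guidance during sampling.** For finite $n$, (32) gives $J_n\lesssim n^{-6/5}$. Since $\|g_n\|\le\Lambda$, (6) gives $\operatorname{dist}(g_n,\mathcal S)\lesssim n^{-1/5}$. $\square$

*Proof of Corollary 1.* Since $\mathcal R$ fixes $\mathcal S$, we have $\mathcal R_\#\nu=\nu$. For $f\in\mathcal S$, (3) gives $J(g)\le\|g-f\|^2$. By (6),

$$\|\mathcal Rg-f\|\lesssim\|g-f\|+\|f\|^{2/3}\|g-f\|^{1/3}.$$

Square this, integrate against an optimal coupling of $\mu$ and $\nu$, and apply Hölder's inequality. This gives (7). The bound $J(g)\le\|g-f\|^2$ and (6) with $h=1/2$ give (8) at $\tau=0$. Conservation of $J$ and of the norm extends it to all times. $\square$

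## D CNOIDAL WAVE TRAINS

One-gap potentials appear as optimizers of the periodic Lieb–Thirring inequality in Frank et al. (2021a). We move the gap to positive energies.

*Proof of Theorem 4.* For $0<\varepsilon<1/4$, let $q$ be a periodic one-gap potential with spectrum $[-1,\varepsilon]\cup[2\varepsilon,\infty)$. A bar denotes the mean over a period. We use the following standard facts (Gesztesy & Holden, 2003, Chapter 1). There is a periodic function $\eta$, with values in $[\varepsilon,2\varepsilon]$, such that $q=-1+3\varepsilon-2\eta$ and the diagonal Green function is

$$\mathcal G(x,z)=\frac{\eta(x)-z}{2\sqrt{(-1-z)(\varepsilon-z)(2\varepsilon-z)}} .$$

At infinity,

$$\Psi:=2\sqrt{-z}\,\mathcal G=1+\frac q{2z}+\frac{3q^2-q''}{8z^2}+O(z^{-3}).$$

In the gap, $-\bar{\mathcal G}$ is the derivative of the Lyapunov exponent, which vanishes at both edges. Therefore

$$\int_\varepsilon^{2\varepsilon}(E-\bar\eta)\,d\omega=0,\qquad d\omega=\frac{dE}{\pi\sqrt{(E+1)(E-\varepsilon)(2\varepsilon-E)}}. \tag{35}$$

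The measure $\omega$ has mass comparable to $1$ and variance comparable to $\varepsilon^2$.

**The periodic potential.** Let $\rho$ and $\rho_3$ be the diagonals of the kernels of $(H_q)_-^{1/2}$ and $(H_q)_-^{3/2}$. The function $\Psi$ is holomorphic outside $[-1,0]\cup[\varepsilon,2\varepsilon]$. Represent it by the Cauchy integral of its jumps, and compare the coefficients of $z^{-1}$ and $z^{-2}$. The first interval contributes $\rho$ and $\rho_3$, and we find

$$q+4\rho=\pm2\int E^{1/2}(E-\eta)\,d\omega,\qquad\overline{q^2}-\tfrac{16}3\overline{\rho_3}=\pm\tfrac83\int E^{3/2}(E-\bar\eta)\,d\omega .$$

The first quantity is $O(\varepsilon^{3/2})$, uniformly in $x$. By (35), the second integral equals $\int(E^{3/2}-\bar\eta^{3/2})(E-\bar\eta)\,d\omega$, which is comparable to $\varepsilon^{5/2}$.

**Truncation.** Let $V_L=q\mathbf 1_{[0,L]}$. By Lemma 1, the two densities of $V_L$ are uniformly bounded. At distance $d$ outside $[0,L]$, they are $O(d^{-2})$ and $O(d^{-4})$. Inside, they approach the periodic densities as the distance to both endpoints grows. This follows from strong resolvent convergence, exponential decay of the resolvent kernels, and the formula for the density in Section A.3. Hence

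$$\lim_{L\to\infty}\frac{\delta(V_L)}L\asymp\varepsilon^{5/2},\qquad\lim_{L\to\infty}\frac{\|r(V_L)\|^2}L\lesssim\varepsilon^3,\qquad\lim_{L\to\infty}\frac{\|V_L\|^2}L\asymp1 .$$

Apply the proposed inequality to $u=-3V_L$. The powers of $L$ cancel, leaving $\varepsilon^{5\theta/2}\lesssim\varepsilon^{3/2}$ for all small $\varepsilon$. This forces $\theta\ge3/5$. $\square$
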